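\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\boldsymbol{\tau}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

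\title{Non-zero-sum Dynkin games in continuous time with risk measures induced by BSDEs and other non-linear evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a stopping game in continuous time between $N\geq2$ agents, in which ties are broken by a fixed order of priority. Each agent stops in her own closed random set of dates, and assesses her payoff by a monotone, consistent, local and continuous non-linear evaluation. The main example is a monotone $g$-expectation with jumps and Lipschitz driver. Under an integrability condition and semicontinuity conditions on the payoffs, we prove that there is a Nash equilibrium point in pure stopping times. An order between the payoffs is required only with respect to opponents of higher priority, and only at dates which the agent can approach from the left. This extends the discrete-time theorem of Grigorova and Quenez to continuous time, a case which they left open. If the evaluations also satisfy L\'evy's convergence property, as $g$-expectations do, we obtain pure $\eps$-equilibria with no order condition. The only path regularity then needed is right upper semicontinuity of the payoff of the agent who stops. Examples show that none of the semicontinuity or order conditions can be omitted.
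\end{abstract}

\section{Introduction}

A backward stochastic differential equation (BSDE) with Lipschitz driver $g$, in the sense of Pardoux and Peng \cite{PP}, assigns to a position $\eta$ received at time $\tau$ a value $\ce^g_{S,\tau}(\eta)$ at each earlier time $S$. After a change of sign, these non-linear operators form a dynamic risk measure (cf.\ \cite{Peng}, \cite{RG}, and \cite{QS} for the case with jumps). Stopping games go back to Dynkin \cite{Dynkin}, and their best known financial instance is the game option of Kifer \cite{Kifer}.

The two subjects meet in the following problem. The buyer of a game option chooses an exercise time $\tau_1$, and the seller a cancellation time $\tau_2$. At time $\tau_1\wedge\tau_2$ the seller pays
$I=X_{\tau_1}\I_{\{\tau_1\leq\tau_2\}}+Y_{\tau_2}\I_{\{\tau_2<\tau_1\}}$.
If their risk measures have drivers $f_1$ and $f_2$, the buyer maximizes $\ce^{f_1}_{0,\tau_1\wedge\tau_2}(I)$ and the seller maximizes $\ce^{f_2}_{0,\tau_1\wedge\tau_2}(-I)$. This game is in general not zero-sum. It is a particular case of the game with criteria
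\begin{equation}\label{eq:two}
\begin{aligned}
J_1(\tau_1,\tau_2)&=\ce^{f_1}_{0,\tau_1\wedge\tau_2}\big(X^1_{\tau_1}\I_{\{\tau_1\leq\tau_2\}}+Y^1_{\tau_2}\I_{\{\tau_2<\tau_1\}}\big),\\
J_2(\tau_1,\tau_2)&=\ce^{f_2}_{0,\tau_1\wedge\tau_2}\big(X^2_{\tau_2}\I_{\{\tau_2<\tau_1\}}+Y^2_{\tau_1}\I_{\{\tau_1\leq\tau_2\}}\big).
\end{aligned}
\end{equation}

Grigorova and Quenez \cite{GQ} proved that \eqref{eq:two} has a Nash equilibrium point if the stopping times take values in a finite grid, $X^i\leq Y^i$, and $X^i_T=Y^i_T$. Their passage to the limit uses the fact that a decreasing sequence of such times is stationary, and the last remark of their Section~4 points to this as the obstacle in continuous time. Grigorova, Quenez and Yuan \cite{GQY} extended the theorem to abstract evaluations and to Bermudan strategies, that is, to an increasing sequence of random dates. They still consider two agents with $X^i\leq Y^i$, and stationarity is again used.

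In continuous time and with classical expectations, an equilibrium was constructed by Hamad\`ene and Zhang \cite{HZ} for two agents, and by Hamad\`ene and Hassani \cite{HH} for $N$ agents. Both papers assume right-continuous payoffs with $X^i\leq Y^i$, together with a condition linking the payoffs of different agents. In \cite{HZ} it reads $\{X^1_\tau<Y^1_\tau\}\subset\{X^2_\tau<Y^2_\tau\}$. Kentia and K\"uhn \cite{KK} adapted the method of \cite{HZ} to game options under exponential utility indifference valuation, in a continuous filtration. Their proof relies on a strengthened form of strict monotonicity of that valuation. The $g$-expectations of \cite{GQ} need not be strictly monotone. For the zero-sum game with $g$-expectations we refer to \cite{DQS}. With classical expectations, approximate equilibria are obtained in \cite{LS} (two agents, randomized stopping times) and in \cite{HHM} ($N$ agents, discrete time).

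In this paper we solve the non-linear game in continuous time. There are $N$ agents. Agent $i$ may stop in a closed random set $D^i$, so that American and Bermudan rights can coexist in one contract. She receives $X^i$ if she ends the game, and $Y^{i,j}$ if agent $j$ does. As in \eqref{eq:two}, a tie is attributed to the agent with the smallest index. The payoffs are dominated in $L^p$, and the evaluations satisfy axioms (E1)--(E4) of Section~\ref{sec:frame}. These axioms hold, with $p=2$, for all the drivers allowed in \cite{GQ}. We prove the following.
\begin{itemize}
\item A Nash equilibrium point in pure stopping times exists if $X^i$ is upper semicontinuous from the right and, along stopping times, from the left, if $Y^{i,j}$ is lower semicontinuous from the right, and if, for $j<i$ only, the upper left limits of $X^i$ along stopping times do not exceed $Y^{i,j}$ (Theorem~\ref{thm:main}).
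\item If the evaluations also satisfy (E5), which $g$-expectations do, then right upper semicontinuity of the $X^i$ alone gives pure $\eps$-equilibria for every $\eps>0$ (Theorem~\ref{thm:eps}).
\end{itemize}
In particular, \eqref{eq:two} has an equilibrium over all stopping times when the payoffs are RCLL with square-integrable suprema, $X^1$ and $X^2$ have no negative predictable jumps, and $X^2\leq Y^2$ (Corollary~\ref{cor:two}). The inequality $X^1\leq Y^1$ is not needed. The equilibrium existence theorems of \cite{GQ} and \cite{KK} are special cases of Theorem~\ref{thm:main}. The theorem of \cite{HZ} and, through Corollary~\ref{cor:ties}, that of \cite{HH} are extended to non-linear evaluations and freed of the linking condition, although we ask for integrable suprema where they ask for class (D). For evaluations satisfying our axioms, whose continuity requirement differs from those of \cite{GQY}, the order conditions $X^i\leq Y^i$ of the Bermudan theorem can be dropped.

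The idea of moving stopping times backwards from $T$ is due to \cite{HZ}. We do not, however, take limits of best responses. We keep, for each agent, a stopping time and a threat by one opponent against which it is optimal to stop at that time. This property is a one-sided inequality, and it survives decreasing limits without any strict monotonicity. The ordering principle of Brezis and Browder \cite{BB} then gives a family whose stopping times cannot be moved earlier, and the equilibrium is read from it. Sustaining an equilibrium by threats is a classical device; see the argument of Mertens and Neyman in \cite{Mertens}, and \cite{LS} for Dynkin games.

Section~\ref{sec:frame} introduces the evaluations. Section~\ref{sec:one} contains what we need on optimal stopping for one agent. The game is solved in Section~\ref{sec:game}. Section~\ref{sec:further} treats other rules for ties and gives the counterexamples. The Appendix contains the proofs of the statements of Section~\ref{sec:frame}.

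\section{The framework}\label{sec:frame}

Fix $T\in(0,\infty)$, $p\in[1,\infty]$, and a probability space $(\Omega,\cf,P)$ with a complete right-continuous filtration $\F=(\cf_t)_{t\in[0,T]}$. Relations between random variables hold almost surely. We use the following notation and terminology.
\begin{itemize}
\item $\ct$ is the set of stopping times with values in $[0,T]$, and $L^p_\tau:=L^p(\cf_\tau)$.
\item A sequence $(\eta_n)$ is \emph{dominated} if $\sup_n|\eta_n|\in L^p$. A \emph{payoff process} is a progressive process $X$ such that $\sup_t|X_t|$ is bounded by an element of $L^p$.
\item A \emph{calendar} is a progressive set $D\subset\Omega\times[0,T]$ whose sections $D(\omega)$ are closed and contain $T$. For $\tau\in\ct$, the event $\{\tau\in D\}:=\{\omega:\tau(\omega)\in D(\omega)\}$ belongs to $\cf_\tau$.
\end{itemize}
We often \emph{paste} stopping times. If $(A_k)$ is a countable partition of $\Omega$ with $A_k\in\cf_{\tau_k}$, then $\tau:=\sum_k\tau_k\I_{A_k}$ is a stopping time, and $\sum_k\eta_k\I_{A_k}$ is $\cf_\tau$-measurable whenever each $\eta_k$ is $\cf_{\tau_k}$-measurable. Recall also that if $A\in\cf_\tau$ and $\tau\leq\tau'$ on $A$, then $A\in\cf_{\tau'}$.

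\begin{definition}[Evaluation]
An \emph{evaluation} is a family of maps $\ce_{S,\tau}:L^p_\tau\to L^p_S$, indexed by $S\leq\tau$ in $\ct$, with the following properties.
\begin{enumerate}
\item[(E1)] (Monotonicity) If $\eta\leq\eta'$, then $\ce_{S,\tau}(\eta)\leq\ce_{S,\tau}(\eta')$.
\item[(E2)] (Consistency) $\ce_{\tau,\tau}(\eta)=\eta$, and $\ce_{S,\sigma}(\ce_{\sigma,\tau}(\eta))=\ce_{S,\tau}(\eta)$ for $S\leq\sigma\leq\tau$.
\item[(E3)] (Locality) If $A\in\cf_S\cap\cf_{S'}$ and $(S,\tau,\eta)=(S',\tau',\eta')$ on $A$, then $\ce_{S,\tau}(\eta)=\ce_{S',\tau'}(\eta')$ on $A$.
\item[(E4)] (Continuity) Let $S\leq S_n\leq\tau_n$, and let $\eta_n\in L^p_{\tau_n}$ form a dominated sequence. If $(S_n,\tau_n,\eta_n)\to(S,\tau,\eta)$ a.s., then $\ce_{S_n,\tau_n}(\eta_n)\to\ce_{S,\tau}(\eta)$ in probability.
\end{enumerate}
\end{definition}

In (E4) we have $\tau\in\ct$ and $\eta\in L^p_\tau$, because $\F$ is right-continuous. By (E2) and (E3),
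\begin{equation}\label{eq:diag}
\ce_{S,\tau}(\eta)=\eta\quad\text{on }\{S=\tau\}.
\end{equation}
The dynamic risk measure associated with $\ce$ is $-\ce$. We assume no convexity, no translation invariance and no strict monotonicity. The next property is used only for approximate equilibria.
\begin{enumerate}
\item[(E5)] (L\'evy's property) If $\tau_n\uparrow\tau$ and $\eta\in L^p(\bigvee_n\cf_{\tau_n})$, then $\ce_{\tau_n,\tau}(\eta)\to\eta$ a.s.
\end{enumerate}

Our main example is the setting of \cite{GQ}. There $p=2$, and $\F$ is generated by a Brownian motion $W$ and an independent Poisson random measure with compensator $dt\otimes m(de)$, where $m$ is $\sigma$-finite. Let $\tilde\Pi$ be the compensated measure. A \emph{Lipschitz driver} is a function $g(\omega,t,y,z,\ell)$ which is predictable in $(\omega,t)$, uniformly Lipschitz in $(y,z,\ell)\in\R^2\times L^2(m)$, jointly measurable, and satisfies $\E\int_0^Tg(t,0,0,0)^2dt<\infty$. For $\eta\in L^2_\tau$ one sets $\ce^g_{S,\tau}(\eta):=y_S$, where $(y,z,k)$ is the unique square-integrable solution of
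\begin{equation}\label{eq:bsde}
y_t=\eta+\int_t^T\I_{\{s\leq\tau\}}\,g(s,y_s,z_s,k_s)\,ds-\int_t^Tz_s\,dW_s-\int_t^T\!\!\int k_s(e)\,\tilde\Pi(ds,de).
\end{equation}
As in \cite{GQ}, monotonicity is ensured by the following condition.

\begin{assumption}\label{ass:g}
There is an $L^2(m)$-valued map $\kappa_t^{y,z,\ell,\ell'}$, jointly measurable, predictable and bounded in norm, such that $\kappa\geq-1$ and, $dP\otimes dt$-a.e., for all $y,z,\ell,\ell'$,
\[
g(t,y,z,\ell)-g(t,y,z,\ell')\geq\langle\kappa_t^{y,z,\ell,\ell'},\ell-\ell'\rangle_{L^2(m)}.
\]
\end{assumption}

\begin{proposition}\label{prop:g}
If $g$ is a Lipschitz driver satisfying Assumption~\ref{ass:g}, then $\ce^g$ satisfies (E1)--(E5). Moreover $\ce^g_{0,\tau}(\eta+\eps)\leq\ce^g_{0,\tau}(\eta)+C\eps$ for $\eps\geq0$, where $C$ depends only on $T$ and the Lipschitz constant of $g$.
\end{proposition}

\begin{remark}
In any filtration, (E1)--(E5) hold for the conditional expectation ($p=1$), and for $u^{-1}(\E[u(\eta)|\cf_S])$ with $u:\R\to\R$ continuous and strictly increasing ($p=\infty$). This follows from dominated convergence and martingale convergence. In a continuous filtration, the exponential indifference valuation satisfies (E1)--(E4) with $p=\infty$, by the properties listed in \cite[Proposition~3.1]{KK}.
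\end{remark}

We shall use two general tools. The first is a Fatou lemma, and the second is the ordering principle of \cite{BB}.

\begin{lemma}\label{lem:fatou}
Let $\ce$ be an evaluation, and let $\eta_n\in L^p_{\tau_n}$ form a dominated sequence.
\begin{enumerate}
\item[(i)] If $S\leq\tau_n\uparrow\tau$, then $\liminf_n\ce_{S,\tau_n}(\eta_n)\leq\ce_{S,\tau}(\limsup_n\eta_n)$.
\item[(ii)] If $S_n\leq\tau_n$, $S_n\downarrow S$ and $\tau_n\downarrow\tau$, then $\ce_{S,\tau}(\liminf_n\eta_n)\leq\limsup_n\ce_{S_n,\tau_n}(\eta_n)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Brezis--Browder]\label{lem:BB}
Let $\preceq$ be a reflexive and transitive relation on a set $\mathcal Z$, for which every non-decreasing sequence has an upper bound. Let $\Phi:\mathcal Z\to\R$ be bounded and non-decreasing. Then for each $x\in\mathcal Z$ there is $\hat x\succeq x$ such that $\Phi(x')=\Phi(\hat x)$ for all $x'\succeq\hat x$.
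\end{lemma}

\section{Optimal stopping with non-linear evaluations in continuous time}\label{sec:one}

In this section we fix an evaluation $\ce$, a calendar $D$ and a payoff process $X$. We are also given a horizon $\mu\in\ct$ and a terminal reward $\zeta\in L^p_\mu$. The agent either stops before $\mu$ at a date of her calendar, or waits for $\zeta$. We therefore set
\[
\Theta(\mu):=\big\{\nu\in\ct:\ \nu\leq\mu,\ \text{and }\nu\in D\text{ on }\{\nu<\mu\}\big\},\qquad
\xi(\nu):=X_\nu\I_{\{\nu<\mu\}}+\zeta\I_{\{\nu=\mu\}}.
\]
The set $\Theta(\mu)$ contains $\mu$. It is stable under pasting and, since $D$ is closed, under non-decreasing limits. For a stopping time $S\leq\mu$, the value is
\[
V(S)=V(S;\mu,\zeta):=\esssup_{\nu\in\Theta(\mu),\ \nu\geq S}\ce_{S,\nu}(\xi(\nu)).
\]
As in \cite{KQ}, we work with this family of random variables and do not aggregate it into a process. We never apply $\ce$ to $V(S)$, so its integrability plays no role.

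\subsection{The value family}

\begin{lemma}\label{lem:V}
\begin{enumerate}
\item[(i)] $V(S)=\zeta$ on $\{S=\mu\}$.
\item[(ii)] If $A\in\cf_S\cap\cf_{S'}$ and $(S,\mu,\zeta)=(S',\mu',\zeta')$ on $A$, then $V(S;\mu,\zeta)=V(S';\mu',\zeta')$ on $A$.
\item[(iii)] For each $\cf_S$-measurable real random variable $\gamma$, there is $\nu\in\Theta(\mu)$ with $\nu\geq S$ such that $\ce_{S,\nu}(\xi(\nu))>\gamma$ on $\{V(S)>\gamma\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assertion (i) follows from \eqref{eq:diag}.

For (ii), let $\nu\in\Theta(\mu)$ with $\nu\geq S$. Set $\nu':=\nu$ on $A$ and $\nu':=\mu'$ on $A^c$. Then $\nu'\in\Theta(\mu')$ and $\nu'\geq S'$. The rewards of $\nu$ and $\nu'$ in the two problems agree on $A$. By (E3), $\ce_{S,\nu}(\xi(\nu))\leq V(S';\mu',\zeta')$ on $A$. This gives one inequality, and the other is symmetric.

For (iii), write $V(S)=\sup_k\ce_{S,\nu_k}(\xi(\nu_k))$ for a sequence $\nu_k\geq S$ in $\Theta(\mu)$. Let $\nu$ be $\nu_k$ for the first $k$ with $\ce_{S,\nu_k}(\xi(\nu_k))>\gamma$, and $\mu$ if there is no such $k$. This is a pasting along events of $\cf_S$, and (E3) gives the result.
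\end{proof}

\subsection{Improving a stopping time}

We show that any stopping time can be postponed, at no loss, to a time at which it is optimal or nearly optimal to stop. The order used in the proof is related to the admissible stopping rules of the classical theory (cf.\ \cite{CRS}).

\begin{theorem}\label{thm:improve}
Assume one of the following:
\begin{enumerate}
\item[(a)] $\eps=0$, and $\limsup_n\xi(\nu_n)\leq\xi(\lim_n\nu_n)$ for every non-decreasing sequence $(\nu_n)$ in $\Theta(\mu)$;
\item[(b)] $\eps>0$, and $\ce$ satisfies (E5).
\end{enumerate}
Then for every $\nu\in\Theta(\mu)$ there is $\hat\nu\in\Theta(\mu)$ such that
\[
\hat\nu\geq\nu,\qquad \xi(\nu)\leq\ce_{\nu,\hat\nu}(\xi(\hat\nu)),\qquad V(\hat\nu)\leq\xi(\hat\nu)+\eps .
\]
\end{theorem}

\begin{proof}
On $\Theta(\mu)$, write $\nu\preceq\nu'$ if $\nu\leq\nu'$ and $\xi(\nu)\leq\ce_{\nu,\nu'}(\xi(\nu'))$. This relation is reflexive and transitive by (E1) and (E2). Suppose that $\nu_0\preceq\nu_1\preceq\cdots$, and put $\nu_\infty:=\lim_n\nu_n\in\Theta(\mu)$ and $\bar\xi:=\limsup_n\xi(\nu_n)$. Since $\xi(\nu_n)\leq\ce_{\nu_n,\nu_k}(\xi(\nu_k))$ for all $k\geq n$, Lemma~\ref{lem:fatou}(i) gives
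\begin{equation}\label{eq:chain}
\xi(\nu_n)\leq\ce_{\nu_n,\nu_\infty}(\bar\xi)\qquad\text{for all }n.
\end{equation}

\emph{Case (a).} Here $\bar\xi\leq\xi(\nu_\infty)$, so $\nu_\infty$ is an upper bound of the sequence. Lemma~\ref{lem:BB}, with $\Phi(\nu)=\E[\nu]$, gives $\hat\nu\succeq\nu$ such that $\nu''\succeq\hat\nu$ implies $\nu''=\hat\nu$. Let $\nu'\in\Theta(\mu)$ with $\nu'\geq\hat\nu$, and let $A:=\{\ce_{\hat\nu,\nu'}(\xi(\nu'))>\xi(\hat\nu)\}$. By (E3), $\nu'\I_A+\hat\nu\I_{A^c}\succeq\hat\nu$. Hence $\nu'=\hat\nu$ on $A$, and \eqref{eq:diag} shows that $P(A)=0$. Thus $V(\hat\nu)\leq\xi(\hat\nu)$.

\emph{Case (b).} Set $\nu_0:=\nu$. Given $\nu_n$, let $A_n:=\{V(\nu_n)>\xi(\nu_n)+\eps\}$. By Lemma~\ref{lem:V}(iii) and pasting, there is $\nu_{n+1}\geq\nu_n$ in $\Theta(\mu)$, equal to $\nu_n$ on $A_n^c$, such that
\[
\xi(\nu_n)+\eps\I_{A_n}\leq\ce_{\nu_n,\nu_{n+1}}(\xi(\nu_{n+1})).
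\]
In particular $\nu_n\preceq\nu_{n+1}$. Lemma~\ref{lem:V}(ii) gives $A_{n+1}\subset A_n$. Combining the last inequality with \eqref{eq:chain} at rank $n+1$, we get
\[
\xi(\nu_n)+\eps\I_{A_n}\leq\ce_{\nu_n,\nu_\infty}(\bar\xi).
\]
We take the upper limit and use (E5). This gives $\bar\xi+\eps\I_{\bigcap_nA_n}\leq\bar\xi$, so $P(\bigcap_nA_n)=0$. Set $\hat\nu:=\nu_\infty$. On $A_n^c$ the sequence is constant from rank $n$ on, so that $\bar\xi=\xi(\hat\nu)$ and $V(\hat\nu)=V(\nu_n)\leq\xi(\hat\nu)+\eps$ there. These relations therefore hold almost surely. Finally, \eqref{eq:chain} with $n=0$ gives $\nu\preceq\hat\nu$.
\end{proof}

\section{A non-zero-sum Dynkin game in continuous time}\label{sec:game}

There are $N\geq2$ agents. Agent $i$ has an evaluation $\ce^i$, a calendar $D^i$, and payoff processes $X^i$ and $Y^{i,j}$ for $j\neq i$. Her set of strategies is
\[
\ct^i:=\{\tau\in\ct:\ \tau\in D^i\text{ a.s.}\}.
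\]
Under a profile $\bt=(\tau_1,\dots,\tau_N)$, the game ends at $R(\bt):=\min_j\tau_j$. The agent \emph{responsible} for ending it is the smallest $j$ with $\tau_j=R(\bt)$. The payoff $I^i(\bt)$ of agent $i$ is $X^i_{R(\bt)}$ if she is responsible, and $Y^{i,j}_{R(\bt)}$ if $j\neq i$ is responsible. She minimizes her risk, that is, she maximizes
\[
J_i(\bt):=\ce^i_{0,R(\bt)}\big(I^i(\bt)\big).
\]
If the game lasts until $T$, then agent $1$ is responsible. So the only terminal values which enter the game are $X^1_T$ and $Y^{i,1}_T$ for $i\geq2$. We redefine the others so that
\begin{equation}\label{eq:norm}
X^i_T=Y^{i,j}_T\qquad\text{for all }j\neq i.
\end{equation}
With this normalization, we consider the following assumptions, each for all $i$ and $j\neq i$.
\begin{enumerate}
\item[(H1)] For a.e.\ $\omega$: if $t_n\in D^i(\omega)$, $t_n\geq t$ and $t_n\to t$, then $\limsup_nX^i_{t_n}\leq X^i_t$.
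\item[(H2)] For a.e.\ $\omega$: if $t_n\in D^j(\omega)$, $t_n\geq t$ and $t_n\to t$, then $\liminf_nY^{i,j}_{t_n}\geq Y^{i,j}_t$.
\item[(H3)] If $\rho_n\in\ct^i$ and $\rho_n\uparrow\rho$, then on the event $\{\rho_n<\rho\text{ for all }n\}$:
\begin{enumerate}
\item[(a)] $\limsup_nX^i_{\rho_n}\leq X^i_\rho$;
\item[(b)] if $j<i$, then $\limsup_nX^i_{\rho_n}\leq Y^{i,j}_\rho$ on $\{\rho\in D^j\}$.
\end{enumerate}
\end{enumerate}
The only order condition is (H3)(b). It is void for agent $1$, and it follows from (H3)(a) when $X^i\leq Y^{i,j}$. For finite calendars all three assumptions hold automatically.

We write $(\rho,\bt_{-i})$ for the profile $\bt$ with $\tau_i$ replaced by $\rho$.

\begin{definition}[Nash equilibrium point]
Let $\eps\geq0$. A profile $\bt^*\in\ct^1\times\dots\times\ct^N$ is an \emph{$\eps$-equilibrium} if
\[
J_i(\rho,\bt^*_{-i})\leq\ce^i_{0,R(\bt^*)}\big(I^i(\bt^*)+\eps\big)\qquad\text{for all $i$ and all }\rho\in\ct^i.
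\]
A $0$-equilibrium is called a \emph{Nash equilibrium point}.
\end{definition}

Thus no deviation is worth more than a bonus $\eps$ added to the payoff. For $g$-expectations, Proposition~\ref{prop:g} turns this into the usual inequality $J_i(\rho,\bt^*_{-i})\leq J_i(\bt^*)+C\eps$.

\subsection{Preliminary results}\label{sec:prelim}

A \emph{threat against agent $i$} is a pair $(\sigma,b)$, where $\sigma\in\ct$, $b$ is an $\cf_\sigma$-measurable random variable with values in $\{1,\dots,N\}\setminus\{i\}$, and $\sigma\in D^b$. It stands for the announcement that agent $b$ will stop at time $\sigma$. When agent $j$ stops at time $t$, the most that agent $i$ can get at that time is
\[
\hat Y^{i,j}_t:=\begin{cases}\max(X^i_t,Y^{i,j}_t)&\text{if }i<j\text{ and }t\in D^i,\\ Y^{i,j}_t&\text{otherwise.}\end{cases}
\]
We denote by $\Theta^i(\sigma)$, $\xi^i(\,\cdot\,;\sigma,b)$ and $V^i(\,\cdot\,;\sigma,b)$ the objects of Section~\ref{sec:one} associated with $\ce^i$, $D^i$, $X^i$, the horizon $\sigma$ and the terminal reward $\hat Y^{i,b}_\sigma$.

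\begin{lemma}\label{lem:lusc}
Under (H3), for every threat $(\sigma,b)$ against $i$, the reward $\xi=\xi^i(\,\cdot\,;\sigma,b)$ satisfies the semicontinuity condition in Theorem~\ref{thm:improve}(a).
\end{lemma}

\begin{proof}
Let $\nu_n\uparrow\nu$ in $\Theta^i(\sigma)$. Outside $A:=\{\nu_n<\nu\text{ for all }n\}$ the sequence is eventually constant, and there is nothing to prove. Set $\rho_n:=\nu_n$ on $\{\nu_n<\sigma\}$ and $\rho_n:=T$ otherwise. This is a non-decreasing sequence in $\ct^i$. On $A$ we have $\rho_n=\nu_n$, $\xi(\nu_n)=X^i_{\rho_n}$ and $\nu\in D^i$. Where $\nu<\sigma$ or $b>i$, we then have $\xi(\nu)\geq X^i_\nu$, and (H3)(a) applies. Where $\nu=\sigma$ and $b<i$, we have $\xi(\nu)=Y^{i,b}_\nu$ and $\nu\in D^b$, and (H3)(b) applies.
\end{proof}

\begin{definition}
Let $\eps\geq0$. A triple $(\tau,\sigma,b)$ is \emph{$\eps$-supported for agent $i$} if $\tau\in\ct^i$, $(\sigma,b)$ is a threat against $i$, $\tau\leq\sigma$, and
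\[
V^i(\tau;\sigma,b)\leq X^i_\tau+\eps .
\]
\end{definition}

By \eqref{eq:norm}, the triple $(T,T,j)$ is $0$-supported for any fixed $j\neq i$. We call it \emph{trivial}.

\begin{lemma}\label{lem:paste}
Let $(\tau,\sigma,b)$ be $\eps$-supported for $i$. Let $(\mu,c)$ be a threat against $i$, let $\nu\leq\mu$ be a stopping time, and let $A\in\cf_\nu\cap\cf_\tau$. Suppose that $\nu\in D^i$ and $V^i(\nu;\mu,c)\leq X^i_\nu+\eps$ on $A$. Then the triple equal to $(\nu,\mu,c)$ on $A$ and to $(\tau,\sigma,b)$ on $A^c$ is $\eps$-supported for $i$.
\end{lemma}

\begin{proof}
Since $A\in\cf_\nu\subset\cf_\mu$ and $A^c\in\cf_\tau\subset\cf_\sigma$, pasting yields an element of $\ct^i$ and a threat. The required inequality follows from Lemma~\ref{lem:V}(ii), applied on $A$ and on $A^c$.
\end{proof}

We now build a profile from supported triples. Let $\delta\geq0$, and for each $i$ let $(\tau_i,\sigma_i,b_i)$ be $\delta$-supported for $i$. Set $\theta:=\min_i\tau_i$. A \emph{leader} is an $\cf_\theta$-measurable index $a$ with $\tau_a=\theta$. An example is the \emph{first leader} $\min\{i:\tau_i=\theta\}$. Given a leader $a$, define
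\begin{equation}\label{eq:profile}
\tau^*_i:=\begin{cases}\theta&\text{if }i=a,\\ \sigma_a&\text{if }i=b_a,\\ T&\text{otherwise,}\end{cases}
\qquad\quad
(\mu_i,c_i):=\begin{cases}(\sigma_i,b_i)&\text{if }i=a,\\ (\theta,a)&\text{if }i\neq a.\end{cases}
\end{equation}
So the leader stops, one opponent stands ready to carry out the threat against her, and the others wait. By pasting, $\tau_i^*\in\ct^i$ and $(\mu_i,c_i)$ is a threat against $i$. Moreover,
\begin{equation}\label{eq:mu}
R(\bt^*)=\theta,\qquad \min_{j\neq i}\tau_j^*=\mu_i,\qquad \theta\leq\mu_i\leq\sigma_i,\qquad \theta\in\Theta^i(\mu_i).
\end{equation}
Let $U^i:=X^i_\theta$ on $\{a=i\}$ and $U^i:=\hat Y^{i,a}_\theta$ on $\{a\neq i\}$. For $\nu\in\Theta^i(\mu_i)$ and $\eps\geq0$, let
\[
\Gamma^i_\eps(\nu):=\big\{\nu\in D^i,\ V^i(\nu;\mu_i,c_i)\leq X^i_\nu+\eps\big\}\in\cf_\nu .
\]

\begin{proposition}\label{prop:verif}
In this situation, suppose either that $\eps=0$ and (H3) holds, or that $\eps>0$ and every $\ce^i$ satisfies (E5). Consider the conditions:
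\begin{enumerate}
\item[(C1)] $\Gamma^i_\eps(\nu)\cap\{\nu<\theta\}$ is a null set, for all $i$ and all $\nu\in\Theta^i(\mu_i)$;
\item[(C2)] $\Gamma^i_\eps(\theta)\cap\{i<a\}$ is a null set, for all $i$;
\item[(C3)] $b_a>a$ on $\{\sigma_a=\theta<T\}$.
\end{enumerate}
If (C1) holds, then for all $i$, all $\nu\in\Theta^i(\mu_i)$ and all stopping times $S\leq\nu\wedge\theta$,
\begin{equation}\label{eq:verif}
\ce^i_{S,\nu}\big(\xi^i(\nu;\mu_i,c_i)\big)\leq\ce^i_{S,\theta}(U^i+\delta).
\end{equation}
If (C1)--(C3) hold, then $\bt^*$ is a $\delta$-equilibrium.
\end{proposition}

\begin{proof}
Fix $i$, and write $\xi$ and $V$ for $\xi^i(\,\cdot\,;\mu_i,c_i)$ and $V^i(\,\cdot\,;\mu_i,c_i)$. On $\{a\neq i\}$ we have $V(\theta)=U^i$, by Lemma~\ref{lem:V}(i). On $\{a=i\}$ we have $V(\theta)=V^i(\tau_i;\sigma_i,b_i)\leq X^i_\theta+\delta$, by Lemma~\ref{lem:V}(ii). Hence $V(\theta)\leq U^i+\delta$.

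Given $\nu$, let $\hat\nu$ be provided by Theorem~\ref{thm:improve}, using Lemma~\ref{lem:lusc} if $\eps=0$. On $\{\hat\nu<\theta\}$ we have $\hat\nu<\mu_i$, so $\hat\nu\in D^i$ and $\xi(\hat\nu)=X^i_{\hat\nu}$. Thus $\{\hat\nu<\theta\}\subset\Gamma^i_\eps(\hat\nu)$, and (C1) gives $\hat\nu\geq\theta$. Therefore
\[
\ce^i_{S,\nu}(\xi(\nu))\leq\ce^i_{S,\hat\nu}(\xi(\hat\nu))=\ce^i_{S,\theta}\big(\ce^i_{\theta,\hat\nu}(\xi(\hat\nu))\big)\leq\ce^i_{S,\theta}(U^i+\delta),
\]
which is \eqref{eq:verif}.

Assume now (C2) and (C3) as well. By (C3), the agent responsible under $\bt^*$ is $a$ on $\{\theta<T\}$. Consider the event where $a\neq i$ and $\hat Y^{i,a}_\theta\neq Y^{i,a}_\theta$. On it we have $i<a$, $\theta\in D^i$ and $V(\theta)=\hat Y^{i,a}_\theta=X^i_\theta$. So this event is null by (C2). Using \eqref{eq:norm} on $\{\theta=T\}$, we conclude that $I^i(\bt^*)=U^i$.

Suppose that agent $i$ deviates to $\rho\in\ct^i$. By \eqref{eq:mu}, the game ends at $\nu:=\rho\wedge\mu_i\in\Theta^i(\mu_i)$. On $\{\nu<\mu_i\}$ and on $\{\nu=T\}$, her payoff equals $\xi(\nu)$. On $\{\nu=\mu_i<T\}$, the opponent of smallest index who stops at $\mu_i$ is $c_i$, again by (C3). There her payoff is $X^i_{\mu_i}$ if $\rho=\mu_i$ and $i<c_i$, in which case $\mu_i\in D^i$, and it is $Y^{i,c_i}_{\mu_i}$ otherwise. In both cases it is at most $\hat Y^{i,c_i}_{\mu_i}$. Hence $I^i(\rho,\bt^*_{-i})\leq\xi(\nu)$, and we conclude by (E1) and \eqref{eq:verif} with $S=0$.
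\end{proof}

\subsection{Construction of a Nash equilibrium point}

\begin{theorem}\label{thm:main}
Let $\ce^1,\dots,\ce^N$ satisfy (E1)--(E4), and let the payoff processes satisfy (H1)--(H3). Then the game has a Nash equilibrium point in $\ct^1\times\dots\times\ct^N$.
\end{theorem}

We call \emph{plan} a family $\pi=(\tau_i,\sigma_i,b_i)_{1\leq i\leq N}$ such that, for every $i$, the triple $(\tau_i,\sigma_i,b_i)$ is $0$-supported for $i$ and
\begin{equation}\label{eq:link}
\tau_{b_i}\leq\sigma_i .
\end{equation}
Condition \eqref{eq:link} says that an agent is used in a threat only from her own stopping time onwards. It is what will give (C3) when the stopping times of several agents merge in a limit. Trivial triples form a plan. We write $\pi\preceq\pi'$ if $\tau'_i\leq\tau_i$ and $\sigma'_i\leq\sigma_i$ for all $i$.

The next proposition takes the place of the stationarity argument of \cite{GQ}.

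\begin{proposition}\label{prop:limit}
Under (H1) and (H2), every sequence of plans $\pi^1\preceq\pi^2\preceq\cdots$ has an upper bound.
\end{proposition}

\begin{proof}
Write $\pi^n=(\tau^n_i,\sigma^n_i,b^n_i)_i$. Let $\tau_i$ and $\sigma_i$ be the non-increasing limits of $\tau^n_i$ and $\sigma^n_i$. Then $\tau_i\leq\sigma_i$, and $\tau_i\in\ct^i$ because $D^i$ is closed. Fix $i$. We drop the index $i$ from $\tau_i,\sigma_i,\tau^n_i,\sigma^n_i,b^n_i$. We have to find $b$ such that $(\tau,\sigma,b)$ is $0$-supported for $i$ and $\tau_b\leq\sigma$.

\emph{Step 1: choice of $b$.} Consider the $\cf_\sigma$-measurable random set
\[
K:=\{j\neq i:\ \sigma\in D^j\text{ and }\tau_j\leq\sigma\}.
\]
If $b^n=j$ for infinitely many $n$, then $\sigma^n\in D^j$ and $\tau^n_j\leq\sigma^n$ for these $n$, and so $j\in K$. Hence, almost surely, $K$ is non-empty and $b^n\in K$ for all large $n$. Let
\[
\zeta:=\min_{j\in K}\hat Y^{i,j}_\sigma,
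\]
and let $b$ be the smallest $j\in K$ attaining the minimum. Then $(\sigma,b)$ is a threat against $i$, and $\tau_b\leq\sigma$. Put $\xi:=\xi^i(\,\cdot\,;\sigma,b)$ and $\xi_n:=\xi^i(\,\cdot\,;\sigma^n,b^n)$. Fix $\nu\in\Theta^i(\sigma)$ with $\nu\geq\tau$. It remains to show that
\begin{equation}\label{eq:goal}
\ce^i_{\tau,\nu}(\xi(\nu))\leq X^i_\tau .
\end{equation}

\emph{Step 2: transfer of $\nu$ to the $n$-th problem.} Let
\[
B:=\{\nu<\sigma\}\cup\{\nu=\sigma,\ \sigma\in D^i,\ \zeta\leq X^i_\sigma\}\in\cf_\nu .
\]
On $B$ we have $\nu\in D^i$ and $\xi(\nu)\leq X^i_\nu$. On $B^c$ we have $\nu=\sigma$, and either $\sigma\notin D^i$, or $\hat Y^{i,j}_\sigma\geq\zeta>X^i_\sigma$ for all $j\in K$. In both cases,
\begin{equation}\label{eq:offB}
Y^{i,j}_\sigma=\hat Y^{i,j}_\sigma\geq\zeta=\xi(\nu)\qquad\text{for all }j\in K,\text{ on }B^c.
\end{equation}
Define
\[
\nu_n:=\big((\nu\vee\tau^n)\wedge\sigma^n\big)\I_B+\sigma^n\I_{B^c}.
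\]
Then $\nu_n\in\Theta^i(\sigma^n)$, $\nu_n\geq\tau^n$ and $\nu_n\downarrow\nu$. Since $\pi^n$ is a plan, $\ce^i_{\tau^n,\nu_n}(\xi_n(\nu_n))\leq X^i_{\tau^n}$. Set $\eta:=\liminf_n\xi_n(\nu_n)\in L^p_\nu$. Lemma~\ref{lem:fatou}(ii) and (H1) give
\begin{equation}\label{eq:eta}
\ce^i_{\tau,\nu}(\eta)\leq\limsup_nX^i_{\tau^n}\leq X^i_\tau .
\end{equation}

\emph{Step 3: comparison of $\eta$ and $\xi(\nu)$.} Let $B_0:=B\cap\{\nu=\tau\}\in\cf_\tau$. We claim that $\eta\geq\xi(\nu)$ outside $B_0$.

On $B\setminus B_0$ we have $\tau<\nu\leq\sigma^n$, so $\nu_n=\nu$ for large $n$. For such $n$ there are two cases. If $\nu<\sigma^n$, then $\xi_n(\nu_n)=X^i_\nu\geq\xi(\nu)$. If $\nu=\sigma^n$, then $\nu=\sigma$, and $\xi_n(\nu_n)=\hat Y^{i,b^n}_\sigma\geq\zeta=\xi(\nu)$ as soon as $b^n\in K$.

On $B^c$ we have $\xi_n(\nu_n)\geq Y^{i,b^n}_{\sigma^n}$. Fix $\omega$ and a value $j$ taken infinitely often by $b^n(\omega)$. Along the indices with $b^n=j$, the times $\sigma^n$ lie in $D^j$ and decrease to $\sigma$. By (H2) and \eqref{eq:offB}, the lower limit of $Y^{i,j}_{\sigma^n}$ along these indices is at least $\xi(\nu)$. There are finitely many values of $j$, so the claim follows.

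By the claim, (E3), (E1) and \eqref{eq:eta}, we have on $B_0^c$
\[
\ce^i_{\tau,\nu}(\xi(\nu))=\ce^i_{\tau,\nu}(\xi(\nu)\wedge\eta)\leq\ce^i_{\tau,\nu}(\eta)\leq X^i_\tau .
\]
On $B_0$, \eqref{eq:diag} gives $\ce^i_{\tau,\nu}(\xi(\nu))=\xi(\nu)\leq X^i_\nu=X^i_\tau$. This proves \eqref{eq:goal}.
\end{proof}

We can now apply Lemma~\ref{lem:BB} to the set of plans, with $\Phi(\pi):=-\sum_i\E[\tau_i]$. It yields a plan $\pi$ such that every plan $\pi'\succeq\pi$ satisfies $\tau'_i=\tau_i$ for all $i$. We call such a plan \emph{extremal}.

\begin{proposition}\label{prop:extremal}
Let $\pi$ be an extremal plan, and let $a$ be any leader. For all $i$ and all $\nu\in\Theta^i(\mu_i)$, the event
\[
A:=\Gamma^i_0(\nu)\cap\{\nu<\tau_i\}
\]
is null.
\end{proposition}

\begin{proof}
We have $A\in\cf_\nu\cap\cf_{\tau_i}$. Let $\pi'$ be obtained from $\pi$ by replacing the $i$-th triple with $(\nu,\mu_i,c_i)$ on $A$. The new triple is $0$-supported, by Lemma~\ref{lem:paste}. We have $\tau'_i\leq\tau_i$, and $\sigma'_i\leq\sigma_i$ by \eqref{eq:mu}. Condition \eqref{eq:link} remains true for the other agents, since $\tau_i$ has not increased. It is true for agent $i$ because $\tau_{c_i}\leq\mu_i$. Indeed, this is \eqref{eq:link} on $\{a=i\}$, and it follows from $\tau_a=\theta$ on $\{a\neq i\}$. Thus $\pi'$ is a plan and $\pi'\succeq\pi$, so that $\tau'_i=\tau_i$. Since $\tau'_i<\tau_i$ on $A$, we get $P(A)=0$.
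\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take an extremal plan and its first leader $a$. We check the conditions of Proposition~\ref{prop:verif} with $\delta=\eps=0$. Since $\theta\leq\tau_i$, Proposition~\ref{prop:extremal} gives (C1). Since $\theta<\tau_i$ on $\{i<a\}$, it also gives (C2). On $\{\sigma_a=\theta\}$, condition \eqref{eq:link} yields $\tau_{b_a}=\theta$. As $a$ is the first leader and $b_a\neq a$, we get $b_a>a$, which is (C3). Hence the profile $\bt^*$ of \eqref{eq:profile} is a Nash equilibrium point.
\end{proof}

\begin{remark}
Inequality \eqref{eq:verif} gives a little more. At every stopping time $S\leq R(\bt^*)$, no agent $i$ can improve her conditional evaluation $\ce^i_{S,\cdot}$ by switching to a strategy $\rho\geq S$. We make no claim about times after $R(\bt^*)$; in particular, we do not claim subgame perfection.
\end{remark}

We return to the game of the introduction.

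\begin{corollary}\label{cor:two}
Let $f_1,f_2$ be Lipschitz drivers satisfying Assumption~\ref{ass:g}. Let $X^1,X^2,Y^1,Y^2$ be payoff processes with $p=2$, not necessarily satisfying \eqref{eq:norm}. The game \eqref{eq:two} has a Nash equilibrium point in each of the following cases.
\begin{enumerate}
\item[(i)] Both agents may use all of $\ct$, the four processes are RCLL, $X^1$ and $X^2$ have no negative jump at predictable times, and $X^2\leq Y^2$.
\item[(ii)] Both agents stop in $\{\vartheta_0,\vartheta_1,\dots\}\cup\{T\}$, where $\vartheta_k\uparrow T$ are stopping times, and on $\{\vartheta_k<T\text{ for all }k\}$ we have $\limsup_kX^1_{\vartheta_k}\leq X^1_T$ and $\limsup_kX^2_{\vartheta_k}\leq Y^2_T$.
\end{enumerate}
The same holds, for any $p$ and any filtration as in Section~\ref{sec:frame}, if $\ce^{f_1}$ and $\ce^{f_2}$ are replaced by arbitrary evaluations.
\end{corollary}

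\begin{proof}
The normalization \eqref{eq:norm} replaces $Y^1_T$ by $X^1_T$, and $X^2_T$ by $Y^2_T$. By Proposition~\ref{prop:g} and Theorem~\ref{thm:main}, it suffices to check (H1)--(H3).

In case (i) the normalization preserves the hypotheses. Right-continuity gives (H1) and (H2). If $\rho_n\uparrow\rho$, then on $\{\rho_n<\rho\text{ for all }n\}$ the time $\rho$ coincides with a predictable time. This gives (H3)(a), and (H3)(b) follows from $X^2\leq Y^2$.

In case (ii) the only possible accumulation point of the calendar is $T$. So (H1) and (H2) hold automatically, and (H3) follows from the two stated inequalities.
\end{proof}

For a finite grid, case (ii) imposes no condition, and so it contains the theorem of \cite{GQ}.

\subsection{Approximate equilibria without order conditions}

\begin{theorem}\label{thm:eps}
Let $\ce^1,\dots,\ce^N$ satisfy (E1)--(E5), and let the payoff processes satisfy (H1). Then for every $\eps>0$ the game has an $\eps$-equilibrium in $\ct^1\times\dots\times\ct^N$.
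\end{theorem}

The processes $Y^{i,j}$ now have no regularity, so we cannot take limits of threats. We shall keep a threat of sufficiently large rank instead. Call a triple $(\tau,\sigma,b)$ for agent $i$ \emph{proper} if $b>i$ on $\{\tau=\sigma<T\}$. Fix $\eps>0$, and let $\cs^i$ be the set of first components of the proper $\eps$-supported triples for $i$. It contains $T$.

\begin{proposition}\label{prop:essinf}
Under (H1), the time $\tau_i:=\essinf\cs^i$ is the first component of a proper $2\eps$-supported triple for $i$.
\end{proposition}

\begin{proof}
Write $\tau$ for $\tau_i$. If $\rho,\rho'\in\cs^i$, then Lemma~\ref{lem:paste} with $A=\{\rho\leq\rho'\}$ shows that $\rho\wedge\rho'\in\cs^i$. Hence there are proper $\eps$-supported triples $(\tau^n,\sigma^n,b^n)$ with $\tau^n\downarrow\tau$, and $\tau\in\ct^i$. Let $\xi_n$ and $V_n$ be the reward and the value associated with $(\sigma^n,b^n)$, and set
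\[
B_n:=\{V_n(\tau)>X^i_\tau+2\eps\}\in\cf_\tau .
\]

We show that $P(B_n)\to0$. By Lemma~\ref{lem:V}(iii), there is $\nu_n\geq\tau$ in $\Theta^i(\sigma^n)$ with $\ce^i_{\tau,\nu_n}(\xi_n(\nu_n))>X^i_\tau+2\eps$ on $B_n$. Put $\lambda_n:=\nu_n\wedge\tau^n$. Then $\lambda_n\in\ct^i$, and
\[
\ce^i_{\lambda_n,\nu_n}(\xi_n(\nu_n))\leq X^i_{\lambda_n}+\eps .
\]
Indeed, on $\{\nu_n<\tau^n\}$ the left-hand side equals $X^i_{\lambda_n}$ by \eqref{eq:diag}. On $\{\nu_n\geq\tau^n\}$ it is at most $V_n(\lambda_n)=V_n(\tau^n)\leq X^i_{\tau^n}+\eps$. It follows that
\[
\ce^i_{\tau,\nu_n}(\xi_n(\nu_n))\leq\ce^i_{\tau,\lambda_n}\big(\max(X^i_{\lambda_n},X^i_\tau)+\eps\big).
\]
Since $\tau\leq\lambda_n\to\tau$, (H1) gives $\max(X^i_{\lambda_n},X^i_\tau)\to X^i_\tau$. By (E4), the right-hand side tends to $X^i_\tau+\eps$ in probability. Hence $P(B_n)\to0$.

The first index $n^*$ such that $B_{n^*}$ does not occur is therefore a.s.\ finite, and it is $\cf_\tau$-measurable. By pasting, $(\sigma,b):=(\sigma^{n^*},b^{n^*})$ is a threat against $i$. By Lemma~\ref{lem:V}(ii), the triple $(\tau,\sigma,b)$ is $2\eps$-supported. On $\{\tau=\sigma<T\}$ we have $\tau^{n^*}=\sigma^{n^*}<T$, and so $b>i$. The triple is thus proper.
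\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
Take the triples given by Proposition~\ref{prop:essinf} and their first leader $a$. We apply Proposition~\ref{prop:verif} with $\delta=2\eps$. Condition (C3) holds because the triples are proper.

Let $A$ be the event in (C1), or the event in (C2) with $\nu:=\theta$. In both cases $A\in\cf_\nu$ and $\nu<\tau_i$ on $A$. By Lemma~\ref{lem:paste}, the triple which equals $(\nu,\mu_i,c_i)$ on $A$ and is trivial on $A^c$ is $\eps$-supported. It is proper: on $A$ we have $\nu<\mu_i$ in the first case, and $c_i=a>i$ in the second. Its first component thus belongs to $\cs^i$, and is at least $\tau_i$. Hence $P(A)=0$.

So $\bt^*$ is a $2\eps$-equilibrium. As $\eps>0$ was arbitrary, the theorem follows.
\end{proof}

\section{Further developments}\label{sec:further}

\subsection{Other rules for ties}

Some restriction on ties is unavoidable. With arbitrary payoffs for simultaneous stopping, a deterministic game with three agents may have no approximate equilibrium, even in randomized strategies \cite{LSV}. For payoffs of the form considered in \cite{HH}, however, the priority rule can be dispensed with.

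Suppose that $Y^{i,j}=Y^i$ does not depend on $j$, and that $X^i\leq Y^i$. For each set $M$ of at least two agents and each $i\in M$, let $Q^{i,M}$ be a progressive process with $X^i\leq Q^{i,M}\leq Y^i$. In the \emph{$Q$-game}, let $M$ be the set of agents who stop at $R(\bt)$. At that time agent $i$ receives $X^i$ if $M=\{i\}$, $Y^i$ if $i\notin M$, and $Q^{i,M}$ otherwise.

\begin{corollary}\label{cor:ties}
In this setting, assume (E1)--(E4), \eqref{eq:norm} and (H1)--(H3). Then there is a profile which is a Nash equilibrium point of the $Q$-game for every choice of $Q$.
\end{corollary}

\begin{proof}
Here $\hat Y^{i,j}=Y^i$. Take an extremal plan. Let $a$ be the smallest $k$ with $\tau_k=\theta<\sigma_k$ if there is one, and the first leader otherwise. Then $a$ is a leader. Proposition~\ref{prop:extremal} gives (C1), so \eqref{eq:verif} holds with $\delta=0$.

We claim that under the profile $\bt^*$ of \eqref{eq:profile} every agent $i$ receives $U^i$ in the $Q$-game. This is clear on $\{\sigma_a>\theta\}$, where $a$ stops alone, and on $\{\theta=T\}$. On $\{\sigma_a=\theta<T\}$ we have $M=\{a,b_a\}$. For $k\in M$ we then have $\tau_k=\theta$ by \eqref{eq:link}, and $\sigma_k=\theta$ by the choice of $a$. Hence $Y^k_\theta=V^k(\tau_k;\sigma_k,b_k)\leq X^k_\theta$, so that $X^k_\theta=Q^{k,M}_\theta=Y^k_\theta$. The claim follows.

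If agent $i$ deviates to $\rho$, the game ends at $\nu=\rho\wedge\mu_i$, and she receives at most $\xi^i(\nu;\mu_i,c_i)$. We conclude by \eqref{eq:verif}.
\end{proof}

\subsection{The role of the assumptions}

In the following examples $N=2$, $\Omega$ is a single point, the evaluations are the identity, and $D^1=D^2=[0,T]$. We write $Y^1,Y^2$ for $Y^{1,2},Y^{2,1}$. Each example satisfies \eqref{eq:norm} and all but one of (H1), (H2), (H3)(a), (H3)(b).

\begin{example}[(H1) fails]\label{ex:H1}
Let $T=1$. For $t>0$ let $X^1_t=Y^1_t=\sin(1/t)$ and $X^2_t=Y^2_t=-\sin(1/t)$. Let $X^i_0=-2$ and $Y^i_0=-1$. If the game ends at a positive time, one agent gets at most $0$, and she can get $1$ by stopping earlier. If exactly one agent stops at $0$, she gets $-2$, and she can get $1$ by stopping slightly later. If both stop at $0$, agent $1$ gains $1$ by waiting. So there is no $\eps$-equilibrium for $\eps<1$, and (H1) can be omitted from neither theorem.
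\end{example}

\begin{example}[(H2) fails]
Let $T=1$. For $t>0$ let $X^1_t=Y^1_t=t\sin(1/t)$ and $X^2_t=Y^2_t=-t\sin(1/t)$. Let $X^i_0=0$ and $Y^i_0=1$. The $X^i$ are continuous and $X^i\leq Y^i$. In each of the three cases of Example~\ref{ex:H1}, the agent considered there gets at most $0$ and can get a positive amount. So there is no Nash equilibrium point.
\end{example}

\begin{example}[(H3)(a) fails]
Let $T=1$ and $X^2_t=Y^2_t=t$. Let $X^1_t=t$ and $Y^1_t=2$ for $t<1$, and $X^1_1=Y^1_1=0$. If $\tau_2<\tau_1$, agent $2$ gains by waiting. If $\tau_1\leq\tau_2<1$, agent $1$ gains by waiting. If $\tau_2=1$, agent $1$ has no best response. So there is no Nash equilibrium point.
\end{example}

\begin{example}[(H3)(b) fails]
Let $T=2$, and consider the continuous payoffs
\[
X^1_t=-|t-1|,\qquad Y^1_t=X^1_t+2-t,\qquad X^2_t=t,\qquad Y^2_t=2t-2 .
\]
If $0<\tau_1<2$, the supremum of the payoffs of agent $2$ is $\tau_1$, and it is not attained. If $\tau_1=2$, her only best response is $\tau_2=2$. An equilibrium must therefore have $\tau_1=0$ or $\tau_1=\tau_2=2$. In both cases agent $1$ gets $-1$, whereas the strategy $\tau_1=1$ gives her at least $0$. So there is no Nash equilibrium point, although $X^1\leq Y^1$. Of the two inequalities $X^i\leq Y^i$, only that of the agent with priority can be dropped in continuous time.
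\end{example}

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:g}]
Write $g^\tau:=g\,\I_{[0,\tau]}$. This is again a Lipschitz driver satisfying Assumption~\ref{ass:g}. Under that assumption, ordered terminal conditions give ordered solutions (\cite[Theorem~4.2 and Proposition~3.2]{QS}; cf.\ \cite[Section~2]{GQ}). This is (E1). Property (E2) follows from uniqueness for \eqref{eq:bsde}.

For (E3) we argue as in \cite[Appendix]{GQ}. We have $A\in\cf_{S\wedge S'}$. On $[S\wedge S',T]$, the triple $\I_A(y,z,k)$ solves the BSDE with terminal condition $\I_A\eta$ and driver $\I_A\I_{]S\wedge S',T]}\,g^\tau$. These data are unchanged when $(\tau,\eta)$ is replaced by $(\tau',\eta')$, and uniqueness gives (E3).

Next, recall the standard a priori estimate (cf.\ \cite{BBP}). If $(y,z,k)$ and $(y',z',k')$ solve the BSDEs with Lipschitz drivers $h,h'$ and terminal conditions $\eta,\eta'$, then
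\begin{equation}\label{eq:apriori}
\E\Big[\sup_t|y'_t-y_t|^2\Big]\leq C^2\,\E\Big[|\eta'-\eta|^2+\int_0^T|(h'-h)(s,y_s,z_s,k_s)|^2ds\Big],
\end{equation}
where $C$ depends only on $T$ and the Lipschitz constants. Since $\cf_0$ is trivial, this gives the last assertion of the proposition.

In the situation of (E4), let $y^n$ and $y$ correspond to $(g^{\tau_n},\eta_n)$ and $(g^\tau,\eta)$. The integral in \eqref{eq:apriori} is then
\[
\int_{\tau_n\wedge\tau}^{\tau_n\vee\tau}g(s,y_s,z_s,k_s)^2\,ds .
\]
By dominated convergence, $\sup_t|y^n_t-y_t|\to0$ in $L^2$. Since $y$ is right-continuous and $S\leq S_n\to S$, we get $y^n_{S_n}\to y_S$ in probability.

In the situation of (E5), set $G_t:=\int_0^tg(s,y_s,z_s,k_s)\,ds$. Then
\[
y_{\tau_n}=\E[\eta+G_\tau\,|\,\cf_{\tau_n}]-G_{\tau_n}.
\]
The variable $G_\tau=\lim_nG_{\tau_n}$ is $\bigvee_n\cf_{\tau_n}$-measurable, and so is $\eta$. Martingale convergence gives $y_{\tau_n}\to\eta$ a.s.
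\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fatou}]
(i) Let $\eta:=\limsup_n\eta_n$, and set
\[
\eta'_n:=\eta_n\vee\Big(\E[\eta\,|\,\cf_{\tau_n}]\wedge\max_{k\leq n}|\eta_k|\Big)\in L^p_{\tau_n}.
\]
Then $\eta_n\leq\eta'_n\leq\sup_k|\eta_k|$. Since $\eta$ is $\bigvee_n\cf_{\tau_n}$-measurable, martingale convergence gives $\eta'_n\to\eta$ a.s. By (E4), $\ce_{S,\tau_n}(\eta'_n)\to\ce_{S,\tau}(\eta)$ a.s.\ along a subsequence, and (E1) gives the result.

(ii) Let $\eta:=\liminf_n\eta_n\in L^p_\tau$. The variables $\eta_n\wedge\eta\in L^p_{\tau_n}$ form a dominated sequence which converges to $\eta$. We conclude by (E4) and (E1) in the same way.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:BB}]
Let $s(x):=\sup\{\Phi(x'):x'\succeq x\}$. Starting from $x_0:=x$, choose $x_{n+1}\succeq x_n$ with $\Phi(x_{n+1})\geq s(x_n)-2^{-n}$. Let $\hat x$ be an upper bound of $(x_n)$. If $x'\succeq\hat x$, then $\Phi(\hat x)\leq\Phi(x')\leq s(x_n)\leq\Phi(\hat x)+2^{-n}$ for every $n$.
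\end{proof}

\end{document}
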